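# The batch complexity of high-level preference feedback in goal-conditioned Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchy lets a labeler with bounded attention supervise a long output by comparing plans for it. For such oversight to scale, the number of comparisons must also grow moderately with the output length $H$. Yan and Lipton's algorithm for goal-conditioned hierarchical reinforcement learning collects its high-level comparisons in one batch, and its guarantee has a constant exponential in $H$.

We determine how far this can be improved when goals are known and reachable, the labeler follows the Bradley–Terry–Luce model, and low-level comparisons stay within one sub-task. With one batch, the worst-case number of labels is exponential in the plan length, even for accuracy $H/100$. With two batches, quasi-polynomially many labels suffice to find a near-optimal plan.

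For goal graphs of polynomial size, with plans at least as long as sub-tasks, we show that $\Theta(\log\log H/\log\log\log H)$ batches are necessary and sufficient for a polynomial label budget. For $B$ between two and a small constant fraction of this threshold, the worst-case budget with $B$ batches is $H^{(\log H)^{\Theta(1/B)}}$. Our upper bounds count high-level labels and place no limit on computation.

## 1 Introduction

Scalable oversight asks how people can supervise outputs too large for them to read. Yan and Lipton [1] formalize one answer through goal-conditioned hierarchical reinforcement learning (HRL). Their labeler compares either two short executions of a goal or two sequences of goals. They show that the second kind of feedback is necessary in general, and give an algorithm, H-REGIME, whose high-level error decays as $N_h^{-1/2}$ with $N_h$ such comparisons.

This rate hides a factor $1/\gamma$, where $\gamma$ is the smallest slope of the logistic link over the possible differences in return. When returns range over $[0,H]$, the factor is exponential in $H$. Each comparison is then short, but the guarantee calls for exponentially many of them.

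We ask whether this cost can be removed. The answer depends on how often the learner may look at its labels before requesting more. H-REGIME chooses all its high-level comparisons without seeing any of their answers, and we show that every such learner pays an exponential price. We then find the number of batches needed for a polynomial price, up to a constant factor.

### 1.1 Preliminaries

We use the setting of [1]. The MDP has per-step rewards in $[0,1]$ and horizon $H=H_hH_l$. A high-level action $a$ at state $s$ names a goal $g(s,a)$, and a sub-policy has $H_l$ steps to reach it in the sub-MDP $M(s,a)$. The function $g$ is known, and every goal can be reached almost surely. We write $\log$ for $\log_2$.

**Accompanying Example:** A program can be built from a standard library or from many custom modules. The custom design is competitive only if nearly every module is chosen well. Outlines chosen in advance will contain many poor modules, so the labeler will almost always prefer the library. Those answers do not reveal whether the *best* custom design is better.

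#### 1.1.1 The Plan Graph

Join $(s,h)$ to $(g(s,a),h+1)$ for each high-level action $a$. Keep the part reachable from the start $o$, and merge the last layer into a sink. This is the *plan graph*, and $n$ denotes its number of edges. A *plan* is a path from $o$ to the sink, so it has $H_h$ edges.

Each edge $e$ has an unknown weight $w(e)\in[0,H_l]$, the return of the sub-policy that the labeler has in mind. Under the *idealized feedback* of [1], this is the best goal-reaching sub-policy. Under *current feedback*, we take it to be a fixed goal-reaching sub-policy. Our results cover both cases. The weight of a path is the sum of its edge weights.

#### 1.1.2 Labeler Feedback

A *high-level label* prefers plan $\pi$ to plan $\pi'$ with probability $\sigma(w(\pi)-w(\pi'))$, where $\sigma(x)=1/(1+e^{-x})$. This is the Bradley–Terry–Luce (BTL) model. The goal-reaching bonus of [1] is the same for all plans and cancels.

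A *low-level label* is a BTL comparison of two roll-outs of the same sub-MDP, as in Proposition 1 of [1]. Our lower bounds grant the learner the exact transitions and unlimited low-level labels, at any time and for free.

#### 1.1.3 Learning Task

A *$B$-batch learner* submits $B$ lists of pairs of plans. Each list may depend on earlier labels and on private randomness. Its *budget* $N$ bounds the total number of high-level labels. It outputs a plan, or a distribution over plans, which is *$\epsilon$-optimal* if its expected weight is within $\epsilon$ of the maximum.

This isolates the high-level part of the task in [1]. Suppose each sub-policy that is eventually deployed has return at least $w(e)-\epsilon_l+H\Pr(\text{goal missed})$. A missed goal forfeits at most $H$, so executing an $\epsilon$-optimal plan loses at most $\epsilon+H_h\epsilon_l$.

### 1.2 Takeaways

- **One batch is exponentially costly.** With $A$ goals per state, the worst-case budget is $\exp(\Omega(H_h\min\{H_l,\ln A\}))$. This holds in deterministic tabular MDPs.
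- **Further batches help very quickly.** Two batches give a quasi-polynomial budget on every plan graph, and $O(\log\log H/\log\log\log H)$ batches give a budget polynomial in $n$ and $H$. Exponentially many plans share a short range of returns, so near-ties are plentiful, and they can be chained to relate plans that were never compared.
- **This number of batches is optimal** when $H_l\le H_h$. The hard instance nests sub-tasks so that each batch exposes only one more level of nesting.

## 2 Related Works

**RL under ordinal rewards:** Our starting point is [1], which builds on the experiment design of [2] and the likelihood analysis of [3]. These guarantees depend on the inverse slope of the link. Chen et al. [4] obtain sample complexity polynomial in the reward range, with an algorithm that updates after every label. We quantify how much interaction is needed to remove the exponential dependence in a plan graph.

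**Optimization from comparisons:** Cohen-Addad et al. [5], building on [6], optimize over combinatorial families by comparing feasible solutions. They find shortest paths with polynomially many comparisons, and prove an exponential non-adaptive lower bound for weighted minimum cut. For bounded integer weights, they use observed ties to infer further ties. That idea underlies our upper bound too.

For paths, the standard repeated-squaring method uses $O(\log H_h)$ batches, the smallest previous count we know for a polynomial budget on general plan graphs. Recent work [7] obtains near-optimal work and polylogarithmic depth for all-pairs shortest paths by path comparisons. These methods allow unbounded weights. We use bounded rewards to reduce the batch count by more than an exponential.

**Limited adaptivity:** Rounds of interaction have been studied for maximum finding [8] and bandit regret [9]. Hiding nested random sets and revealing one per round is a technique from parallel search and submodular optimization [10, 11]. Our lower bound must implement it with an additive objective of polynomial range, where ties cannot be avoided.

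**Additive combinatorics:** We use Plünnecke's inequality [12], along with standard arguments about dissociated sets and almost-invariant translates [13].

## 3 Limits on Learning from Batched Feedback

The instances in this section are deterministic and tabular, and idealized and current feedback coincide on them. A learner *succeeds* on an environment if, for every reward function, it meets the stated accuracy with probability at least $2/3$. Proofs are in Appendix A.

### 3.1 A Single Batch

**Theorem 1 (One batch needs exponentially many labels).** *Let $H_h\ge3$, $H_l\ge1$ and $A\ge2$. There is an environment with at most $A$ goals per state and $n=O(AH_h)$ on which every one-batch learner that succeeds at accuracy $H/100$ has*

$$N\ \ge\ \frac16\exp\Big(\frac{H_h}{32}\min\{H_l,\ln A\}\Big).$$

In our feedback model, therefore, no choice of design or estimator makes a one-batch learner such as H-REGIME polynomial in the horizon. When $\ln A=\Omega(H_l)$, the bound is exponential in the full horizon, like $1/\gamma$.

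### 3.2 Several Batches

**Theorem 2 (Lower bound for $B$ batches).** *Let $H_h$ exceed an absolute constant, let $H_l\ge1$, and let*

$$1\le B\le \frac{\log\log H_h}{100\log\log\log H_h}.$$

*There is an environment with at most two goals per state and $n\le H_h^2$ on which every $B$-batch learner that succeeds at accuracy $\sqrt{H_h}$ has*

$$N\ \ge\ H_h^{\,(\log H_h)^{1/(16B)}}.$$

*Proof Sketch.* We nest tasks to depth $B+1$. Each task hides a decreasing chain of sets of choices. Choices in these sets carry numerical tags, which are charged as penalties until their sub-tasks are solved correctly.

In batch $t$, every queried plan meets only a few choices from the $t$-th sets. Their tags admit no short integer relation, so they either cancel identically or decide the comparison before deeper information can matter. The sets shrink fast enough for all tags to fit in $O(\log H_h)$ bits. $\square$

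## 4 Learning from Batched Feedback

We now give a matching learner. Proofs are in Appendix B. They use $H$ only as an upper bound on path lengths and weights, so we may assume it exceeds any fixed constant. Set

$$L=\lceil\log H\rceil,\qquad K=20L^2,\qquad J=5KL,\qquad s=5J.$$

### 4.1 Certifying Near-Ties

Identify a path with its edge-indicator vector in $\mathbb Z^n$, so that concatenation is addition and $w$ is linear. An *interval* is a pair $I=(u,v)$ with $v$ reachable from $u$, and $P(I)$ is its set of paths. Fix a reference path $p_I=p_{uv}\in P(I)$, with $p_{uu}=0$. Two paths in $P(I)$ can be compared by attaching a common prefix and suffix.

**Measurements:** To *measure* a pair with difference $z$ at precision $\xi\le1/4$ is to estimate $\sigma(w(z))$ within $\xi/10$. If at most $M$ measurements are made, Hoeffding's inequality shows that $O(\xi^{-2}\log(M/\delta))$ labels each make them all correct with probability $1-\delta$. We work on this event. Outside it, the learner stops if a step fails or would exceed its budget.

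Let $\mathcal V\subseteq[0,H_l]^n$ consist of the weight vectors consistent with all measurements so far. Since $\sigma'\ge1/5$ on $[-3/4,3/4]$, every measured $z$ satisfies

$$w'(z)\le a\ \Longrightarrow\ w''(z)\le a+\xi\qquad(w',w''\in\mathcal V,\ |a|\le\tfrac12), \tag{1}$$

and so does $-z$. Define

$$\|z\|=\sup_{w'\in\mathcal V}|w'(z)|.$$

This seminorm is known to the learner, bounds $|w(z)|$, and can only decrease over time. By (1), a measured $z$ with $|w(z)|\le1/2$ has $\|z\|\le|w(z)|+\xi$.

**Definition 1.** *A $\rho$-cover of a set is a subset within distance $\rho$ of each of its members, in $\|\cdot\|$. A set $X\subseteq P(I)$ is $\eta$-resolved if, for all $\pi,\pi'\in X$,*

$$|w(\pi-\pi')|\le\eta\ \Longrightarrow\ \|\pi-\pi'\|\le2\eta.$$

An $\eta$-resolved set has a $2\eta$-cover of size at most $1+H/\eta$: take a maximal subset whose weights are pairwise more than $\eta$ apart. Small covers are all that we need.

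**Lemma 1 (Finishing from covers).** *Suppose every $P(o,v)$ has a $1/8$-cover of size at most $M_0$. For $\epsilon\in(0,1)$, one further batch of $(2nM_0)^{O(1)}$ measurements at precision $\epsilon/(4H)$ finds an $\epsilon$-optimal plan.*

### 4.2 Sweeps and Calibration

A *library* $\mathcal F$ assigns to each interval a set $\mathcal F(I)\subseteq P(I)$ containing $p_I$. Let $\mathcal F^j(I)$ consist of the paths in $P(I)$ that concatenate at most $j$ library paths. To *sweep* $\mathcal F$ at scale $\eta$ is to make every $\mathcal F^s(I)$ $\eta$-resolved.

**Lemma 2 (Cost of a sweep).** *Suppose all sets of $\mathcal F$ have size $(nH)^{O(1)}$, and $H^{-3}\le\eta\le1/4$. A sweep can be performed, at precision $(nH)^{-O(1)}$, in either of two ways:*

1. *in $b$ batches with $(nH)^{O(s^{1/b})}$ measurements, for any integer $b\ge1$;*
2. *in $O(\log s/\log\log s)$ batches with $(nH)^{O(1)}$ measurements.*

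A sweep directly handles paths with only polylogarithmically many pieces. It also certifies combinations that no single comparison can express.

**Definition 2.** *An interval $I$ is calibrated for $(\mathcal F,\eta)$ if the following holds. Whenever $z$ is a sum of at most $K$ differences of paths in $\mathcal F(I)$ and $|w(z)|\le\eta/2$, we have $\|z\|\le4K\eta$.*

**Lemma 3 (Few intervals along a path are uncalibrated).** *After a sweep of $\mathcal F$ at scale $\eta\ge H^{-3}$, any $J$ edge-disjoint subpaths of a path include one whose interval is calibrated for $(\mathcal F,\eta)$.*

The earlier parts of a plan serve as counterweights for a later part. Their set of attainable weights cannot keep growing inside $[0,H]$. Wherever it nearly stops growing, the next part can be balanced against them many times in succession.

### 4.3 H-SWEEP Analysis

**Algorithm 1: Hierarchical-SWEEP (H-SWEEP)**

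1. Let $\mathcal F_1(u,v)$ contain all paths $p_{ua}+p_{av}$, and all paths $p_{ua}+e+p_{a'v}$ with $e=(a,a')$ an edge. Sweep $\mathcal F_1$ at scale $H^{-3}$.
2. For each $I$, greedily choose up to $K/2$ paths $\pi_i\in P(I)$, keeping the subset sums of the vectors $\pi_i-p_I$ pairwise more than $1/H$ apart in $\|\cdot\|$. Let $\mathcal F_2(I)$ contain these paths and $p_I$. Sweep $\mathcal F_2$ at scale $6/H$.
3. Let $\mathcal F_3(I)$ contain $p_I$ and any single edges in $P(I)$. Add a smallest $(25K/H)$-cover of $P(I)$ if its size is at most $1+H^2$. Sweep $\mathcal F_3$ at scale $1/40$.
4. Take a smallest $1/8$-cover of each $P(o,v)$ and apply Lemma 1.

**Theorem 3 (Upper bounds).** *Fix any plan graph and $\epsilon,\delta\in(0,1/2)$. An $\epsilon$-optimal plan can be found with probability $1-\delta$ from $N_0\,\epsilon^{-2}\log(1/\delta)$ high-level labels, with each of the following tradeoffs.*

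| | Batches | $N_0$ |
|---|---|---|
| (a) | $2$ | $(nH)^{O(\log^4H)}$ |
| (b) | $3b+1$, for any integer $b\ge1$ | $(nH)^{O((\log H)^{3/b})}$ |
| (c) | $O(\log\log H/\log\log\log H)$ | $(nH)^{O(1)}$ |

*Proof Sketch.* After Step 1, the paths of a calibrated interval are described by $O(\log H)$ bounded integer coordinates. This already gives (a). Step 2 finds $O(\log^2H)$ paths whose signed sums approximate all the others, and calibrating them yields small covers. Every plan is then close to one with $O(\log^3H)$ library pieces, which Step 3 resolves. $\square$

Combining Theorems 2 and 3 gives our main conclusion.

**Corollary 1 (Batch complexity).** *Consider instances with $H_l\le H_h$ and $n\le H^2$, at accuracy $1/4$ and success probability $2/3$, as $H\to\infty$. For $B\ge2$ in the range of Theorem 2, the optimal worst-case budget is*

$$H^{(\log H)^{\Theta(1/B)}}.$$

*The number of batches necessary and sufficient for a budget of $H^{O(1)}$ is*

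$$\Theta\left(\frac{\log\log H}{\log\log\log H}\right).$$

For the necessity claim, the exponent in Theorem 2 tends to infinity even at the largest permitted $B$.

## 5 Discussion

Hierarchy limits how much a labeler reads per comparison. Our results show that limiting the number of comparisons also requires interaction. No constant number of batches gives a polynomial budget, although the required number grows extremely slowly.

**Limitations & Future Work:** Theorem 1 has explicit constants, while Theorems 2 and 3 are asymptotic. H-SWEEP finds covers by exhaustive search, and its label bound has a large degree. That bound depends on the size of the plan graph, so it does not replace the feature-dimension bounds of [1] on very large graphs. We do not address the cost of learning sub-policies. Finally, the lower bounds do not cover labelers who compare roll-outs from different start states.

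## A Proofs for Section 3

### A.1 From Plan Graphs to MDPs

In both constructions, every edge leaving a vertex of out-degree at least two has weight zero. Subdivide each edge $e$ into $H_l$ deterministic steps of reward $w(e)/H_l$, and let its endpoint be the corresponding goal.

Each goal has a unique goal-reaching trajectory, so idealized and current feedback agree. Two length-$H_l$ roll-outs from the same state coincide until they branch, and earn zero afterwards. Their returns are therefore equal. Thus neither the transitions nor the low-level labels depend on the hidden weights, and we may ignore both.

### A.2 Proof of Theorem 1

Let $M=\lfloor(H_h-1)/2\rfloor\ge H_h/4$. An initial edge of weight zero selects one of two routes.

- Route 1 has $M$ stages, each made of $A$ parallel two-edge paths. In each stage, one independently and uniformly chosen path has weight $H_l$ on its second edge. All other weights are zero.
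- Route 2 is a single path with total weight $(1\pm\frac18)MH_l$, spread evenly over $2M$ edges.

Pad both routes to length $H_h$ with zero-weight edges.

Under either sign, every plan on the wrong route loses at least $MH_l/8$. Since $H/100<MH_l/16$, an $H/100$-optimal output puts more than half its mass on the right route. Hence the transcript laws under the two signs must have total variation distance at least $1/3$.

Only comparisons between the routes depend on the sign. The queried plans are independent of the hidden paths. By Chernoff's bound, a given plan on Route 1 meets more than $3M/4$ hidden paths with probability at most

$$\exp\big(-M\,\mathrm{KL}(\tfrac34\,\|\,\tfrac1A)\big)\le A^{-M/6}.$$

Here the divergence exceeds $0.13$ for $A=2$, and exceeds $\frac34\ln A-0.57$ for $A\ge3$.

Any other plan on Route 1 is worse than Route 2 by at least $MH_l/8$ under both signs. Its two label laws then differ by at most $e^{-MH_l/8}$. Coupling the labels gives

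$$\tfrac13\le N\big(A^{-M/6}+e^{-MH_l/8}\big)\le2N\exp\big(-\tfrac M8\min\{H_l,\ln A\}\big).\qquad\square$$

### A.3 Proof of Theorem 2

**Parameters:** Write $m=H_h$, $\ell=\log m$ and $D=B+1$. Set

$$\Lambda=\lfloor\ell^{1/(4D)}\rfloor,\qquad \mu=\Big\lfloor\frac{\Lambda}{20D^2}\Big\rfloor,\qquad k=\Lambda^B,\qquad \bar k=\sum_{i=0}^{D-1}k^i,$$

$$\omega_t=\Lambda^{D-t}\Big\lfloor\frac{\ell}{D\Lambda^D}\Big\rfloor,\qquad W_t=2^{\omega_t}\quad(0\le t\le D),\qquad s_t=\mu\Lambda^{t-1}\quad(1\le t\le B).$$

For large $m$, the hypothesis on $B$ gives $D\le\log\ell$ and $\Lambda\ge(\log\ell)^{10}$. Since $\Lambda^D\le\ell^{1/4}$, we also have

$$\omega_D\ge\sqrt\ell,\quad \frac{\ell}{2D}\le\omega_0\le\frac{\ell}{D},\quad \log\bar k\le(\log\ell)^2,\quad 1\le s_t<k,\quad s_t\omega_{t-1}=\mu\omega_0. \tag{2}$$

**Graph:** A *level-$j$ task* begins with a binary tree of depth $\omega_0$, whose leaves start its $W_0$ *branches*. A branch consists of a corridor of $q=\lceil2m^{3/4}\rceil$ edges followed, if $j>1$, by $k$ fresh level-$(j-1)$ tasks in series. The branches of those tasks are its *children*. All branches of a task end at a common vertex.

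The graph is one level-$D$ task. A plan contains $\bar k$ branches and has length $\bar k(\omega_0+q)\le m$, which we pad to $m$. There are at most $\bar kW_0^D\le\bar km$ branches, so $n\le\bar km(q+2)+m\le m^2$.

**Hidden sets:** Each task independently draws a uniformly random chain $E^0\supset E^1\supset\dots\supset E^D$ of sets of its branches, with $|E^t|=W_t$. Let $\mathcal E_t$ denote the sets $E^0,\dots,E^t$ of all tasks. A branch is *$t$-live* if it and all its ancestors belong to the sets $E^t$ of their tasks. There are at most $M_t=\bar kW_t^D$ such branches.

**Tags:** For $1\le t\le B$, choose $M_t$ positive integers with no nontrivial integer relation that has at most $2s_t$ terms and coefficients in $[-k,k]$. They can be chosen greedily from $[1,(2kM_t+1)^{2s_t}]$, because each choice excludes at most $k(2kM_t+1)^{2s_t-1}$ values.

Assign these integers to the $t$-live branches in a fixed order, and call them $\tau_t(\beta)$. Put $\tau_t(\beta)=0$ for all other branches. Then $\tau_t$ is determined by $\mathcal E_t$. By (2), every tag has logarithm at most

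$$2s_t(D+1)\omega_t\le\frac{3\mu\ell}{\Lambda}\le\frac{3\ell}{20D^2}. \tag{3}$$

**Weights:** For a branch $\beta$ of level $j\ge2$ on a plan $\pi$, let $a_\beta(\pi)$ count its children on $\pi$ that are not $(j-1)$-live. Define the digits

$$c_{j,t}(\pi)=\sum_{\beta\text{ on }\pi\text{ of level }j}a_\beta(\pi)\,\tau_t(\beta),\qquad1\le t<j\le D.$$

Order them from most to least significant by increasing $j$, and then by increasing $t$. Append a last digit, equal to $0$ if the top branch of $\pi$ is $D$-live and to $1$ otherwise.

Each digit is at most $\bar k$ times the largest tag. By (2) and (3), this is below $Q=\lfloor m^{1/(4D^2)}\rfloor$. Let $\mathrm{cost}(\pi)$ be the integer with these digits in base $Q$. There are at most $D^2$ digits, so $\mathrm{cost}(\pi)\le m^{1/4}$.

The cost is a sum of nonnegative penalties attached to individual branches. A level-$j$ branch pays nothing if it is $j$-live. Otherwise, if $j<D$, it pays its parent's tags $\tau_1,\dots,\tau_j$ in the positions $(j+1,1),\dots,(j+1,j)$. If $j=D$, it pays $1$.

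Let $\Delta=2\sqrt m$. Give each corridor edge of a branch the weight $1-\Delta\cdot\text{penalty}/q\in[0,1]$, and give all other edges weight zero. Then

$$w(\pi)=\bar kq-\Delta\,\mathrm{cost}(\pi).$$

Choosing from $E^D$ in every task gives cost zero. Hence a $\sqrt m$-optimal output puts mass at least $1/2$ on plans whose top branch is $D$-live.

Call a plan *$t$-sparse* if it has at most $s_t$ branches that are $t$-live.

**Lemma 4 (Masking).** *Let $1\le t\le B$. For $t$-sparse plans $\pi,\pi'$, the sign of $\mathrm{cost}(\pi)-\mathrm{cost}(\pi')$, including whether it is zero, is determined by $\pi,\pi'$ and $\mathcal E_t$.*

*Proof.* Read the digits in order. We show that, while all earlier digits tie, the next difference is determined by $\mathcal E_t$. This is immediate for digits $c_{j,t'}$ with $j\le t+1$.

Now let $j\ge t+1$, and suppose $c_{j,t}$ ties. A $(j-1)$-live child is $t$-live, so every level-$j$ branch on either plan has $1\le k-s_t\le a_\beta\le k$. The tie is a relation among at most $2s_t$ tags with coefficients in $[-k,k]$, and must be trivial. Therefore *the two plans have the same $t$-live level-$j$ branches, with the same values of $a_\beta$.*

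It follows that all digits $c_{j,t'}$ with $t'>t$ tie. If $j=D$, the last digit ties as well. If $j<D$ and $t'\le t$, write

$$c_{j+1,t'}(\pi)=k\sum_{\beta\text{ on }\pi\text{ of level }j+1}\tau_{t'}(\beta)\ -\sum_{\substack{\beta'\text{ on }\pi\text{ of level }j\\ \beta'\text{ is }j\text{-live}}}\tau_{t'}(\mathrm{parent}(\beta')).$$

The second sum is the same for both plans, and the first is determined by $\mathcal E_t$. This handles the digits through $c_{j+1,t}$, and induction on $j$ completes the proof. $\square$

**Simulating the labeler:** Consider a simulated labeler that answers batch $t$ as follows. If both plans are $t$-sparse and their costs differ, it prefers the cheaper one. Otherwise it tosses a fair coin. By Lemma 4, it needs only $\mathcal E_t$.

In the simulated interaction, the queries of batch $t$ depend only on $\mathcal E_{t-1}$ and independent coins. Given these, the $\bar k$ branches of a queried plan lie in distinct tasks. They enter their sets $E^t$ independently, each with probability at most $W_t/W_{t-1}$. By (2), the plan fails to be $t$-sparse with probability at most

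$$(\bar kW_t/W_{t-1})^{s_t}\le2^{-s_t\omega_{t-1}/2}\le m^{-\mu/(4D)}.$$

Unequal weights differ by at least $\Delta$. The real and simulated interactions can therefore be coupled to agree except with probability

$$2Nm^{-\mu/(4D)}+Ne^{-\Delta}\le3Nm^{-\mu/(4D)}.$$

The simulated output depends only on $\mathcal E_B$ and independent coins. Its expected mass on $D$-live top branches is at most $W_D/W_B$. By Markov's inequality, it is $\sqrt m$-optimal with probability at most $2W_D/W_B\le1/6$. A successful learner thus has

$$N\ge\tfrac16m^{\mu/(4D)}.$$

Finally, for large $m$,

$$\frac{\mu}{4D}\ge\frac{\Lambda}{160D^3}\ge1+\sqrt{\Lambda+1}\ge1+\ell^{1/(8D)}\ge1+\ell^{1/(16B)}.\qquad\square$$

## B Proofs for Section 4

### B.1 Requisite Lemmas

If $f_1,\dots,f_k$ are consecutive paths with junctions $u=a_0,\dots,a_k=v$, telescoping gives

$$\sum_{i=1}^k f_i-p_{uv}=\sum_{i=1}^k\big[(p_{ua_{i-1}}+f_i+p_{a_iv})-(p_{ua_i}+p_{a_iv})\big]. \tag{4}$$

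For a set $X$, let $jX$ be its $j$-fold sumset, with $0X=\{0\}$. We use one result from additive combinatorics.

**Plünnecke's inequality** ([12], Theorem 3.1). *Let $U,X$ be finite nonempty subsets of an abelian group with $|U+X|\le\alpha|U|$. Then some nonempty $U'\subseteq U$ satisfies $|U'+jX|\le\alpha^j|U'|$ for all $j\ge1$.*

We need a version that turns slow growth of the true weights into a small cover in the learner's seminorm. For fixed $\xi$, let $\nu(X)$ be the largest size of a subset of $X$ whose weights are pairwise more than $\xi$ apart.

**Lemma 5 (Covering sumsets).** *Let $Y\subseteq P(o,u)$ and $X\subseteq P(u,v)$ be nonempty. Suppose $Y+X$ is $\xi$-resolved and $\nu(Y+X)\le\alpha\nu(Y)$. For every integer $\lambda\ge1$, the set $\lambda X$ has a $16n^2\xi$-cover of size at most $2(12\alpha)^\lambda\nu(Y)$.*

*Proof.* Replace $Y$ by a subset attaining $\nu(Y)$. Let

$$Z=\{\pi-\pi':\ \pi,\pi'\in Y+X,\ |w(\pi-\pi')|\le\xi\}\subseteq\{-1,0,1\}^n.$$

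Every element of $Z$ has seminorm at most $2\xi$. A maximal subset $C\subseteq Y+X$ with weights pairwise more than $\xi$ apart satisfies $|C|\le\alpha|Y|$ and $Y+X\subseteq C+Z$.

We first find a set that grows little when $Z$ is added. Since $|jZ|\le(2j+1)^n$ and $2^{4n}\ge8n^2+1$, some $0\le j<4n^2$ has $|(j+1)Z|\le2|jZ|$. Partition $jZ$ into slices according to $\lfloor w(\cdot)/\xi\rfloor$. Each point of $(j+1)Z$ belongs to $F+Z$ for at most three slices $F$. Hence some nonempty slice satisfies

$$|F+Z|\le6|F|.$$

Its diameter in $\|\cdot\|$ is at most $16n^2\xi$.

The translates $y+F$, for $y\in Y$, have disjoint ranges of weights. Thus $U=Y+F$ has size $|Y||F|$, and

$$|U+X|\le|C|\,|F+Z|\le6\alpha|U|.$$

Every $U_0\subseteq U$ of size at least $|U|/2$ therefore has $|U_0+X|\le12\alpha|U_0|$. Repeatedly apply Plünnecke's inequality to what remains of $U$ and remove the subset it provides, until more than half of $U$ is removed. The union $U^*$ of the removed sets satisfies

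$$|U^*+\lambda X|\le(12\alpha)^\lambda|U|.$$

For some $y\in Y$, the set $F^*=U^*\cap(y+F)$ has size at least $|F|/2$.

Let $\Sigma\subseteq\lambda X$ be maximal with pairwise distances above $16n^2\xi$, so that it is a cover at this radius. The sets $x+F^*$, for $x\in\Sigma$, are disjoint subsets of $U^*+\lambda X$. Hence $|\Sigma|\le2(12\alpha)^\lambda|Y|$. $\square$

### B.2 Proof of Lemma 1

Let $\mathcal C(v)$ be the cover of $P(o,v)$. For each $v$, measure all pairs in

$$\mathcal C(v)\ \cup\bigcup_{e=(u,v)}(\mathcal C(u)+e)$$

at precision $\xi=\epsilon/(4H)$. Pick any $\hat w\in\mathcal V$ and output a $\hat w$-optimal plan $\hat\pi$.

Let $q_v$ maximize $w$ on $\mathcal C(v)$. By the cover property and (1), every $w'\in\mathcal V$ and $\pi\in P(o,v)$ satisfy $w'(\pi-q_v)\le1/8+\xi\le1/2$.

For an edge $e=(u,v)$, the vector $z_e=q_u+e-q_v$ has been measured. Suppose $e$ lies on a $w'$-optimal plan, with prefixes $\pi_u$ and $\pi_v$. These prefixes are themselves $w'$-optimal. Thus both terms of

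$$z_e=(\pi_v-q_v)-(\pi_u-q_u)$$

have $w'$-value in $[0,1/2]$, and $|w'(z_e)|\le1/2$.

Apply this with $w'=w$ on an optimal plan $\pi^*$, and with $w'=\hat w$ on $\hat\pi$. By (1), $|w(z_e)-\hat w(z_e)|\le\xi$ on every edge of both plans. Since $\pi^*-\hat\pi=\sum_{e\in\pi^*}z_e-\sum_{e\in\hat\pi}z_e$,

$$w(\pi^*-\hat\pi)\le\hat w(\pi^*-\hat\pi)+2H_h\xi\le\epsilon.\qquad\square$$

### B.3 Proof of Lemma 2

Set $\zeta=\eta/(5s)$, $\xi=\zeta/(64n^2)$ and $R=1+H/\xi$. All measurements use precision $\xi$. We build libraries $\mathcal F=\mathcal G_0\subseteq\mathcal G_1\subseteq\cdots$. If the sets of a library have size at most $M$, those of its $j$-th power have size at most $((n+1)M)^j$.

**Reduction to merging:** Given a path with at most $s$ library pieces, we repeatedly replace two or more consecutive pieces by one piece of a later library, at distance at most $\zeta$. There are at most $s$ replacements, so the path moves by at most $s\zeta$.

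It suffices that, for each $I$, all the resulting paths lie in a set whose pairs are measured. Indeed, suppose $|w(\pi-\pi')|\le\eta$. The resulting paths have weights within $\eta+2s\zeta\le1/2$, so (1) gives

$$\|\pi-\pi'\|\le\eta+4s\zeta+\xi\le2\eta.$$

**Part 1:** We may assume $b\le\lceil\log s\rceil$. Let $\lambda=\lceil s^{1/b}\rceil$. In batch $t+1$, measure all pairs in every $\mathcal G_t^\lambda(I)$. Form $\mathcal G_{t+1}(I)$ by adding a smallest $2\xi$-cover of this set, which has size at most $R$. After $b-1$ batches, every path has been merged into at most $\lambda$ pieces. Batch $b$ measures all the resulting pairs.

**Part 2, the procedure:** Let $\lambda=\lceil\sqrt{\log s}\rceil$. In batch $t+1$, measure all pairs in every $\mathcal G_t^5(I)$. Form $\mathcal G_{t+1}(I)$ by adding to $\mathcal G_t(I)$:

- a smallest $2\xi$-cover of $\mathcal G_t^5(I)$;
- a smallest $\zeta$-cover of $\mathcal G_t^\lambda(I)$, if its size is at most $R^5$.

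Each batch adds at most $R+R^5$ paths per interval, so the number of measurements stays polynomial. Five pieces can always be merged in one batch. We show that $\lambda$ pieces can usually be merged.

**Part 2, the potential:** Let $\nu_t(v)$ be the maximum of $\nu(\mathcal G_t(o,u))$ over vertices $u$ from which $v$ is reachable, including $v$. Define

$$h_t(v)=\lfloor\lambda\log_R\nu_t(v)\rfloor\in\{0,\dots,\lambda\}.$$

This is nondecreasing in $t$ and along every path.

*Claim.* If $(u,v)$ is an interval with $h_t(u)=h_{t+1}(v)$, then $\mathcal G_{t+1}(u,v)$ contains a $\zeta$-cover of $\mathcal G_t^\lambda(u,v)$.

To prove this, let $u^*$ attain $\nu_t(u)$. Put $Y=\mathcal G_t(o,u^*)+p_{u^*u}$ and $X=\mathcal G_t^3(u,v)$. Then $Y+X\subseteq\mathcal G_t^5(o,v)$ is $\xi$-resolved after batch $t+1$.

Every weight in $Y+X$ is within $2\xi$ of a weight in $\mathcal G_{t+1}(o,v)$. These weights therefore lie in at most $\nu_{t+1}(v)$ real intervals of length $6\xi$, and

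$$\nu(Y+X)\le6\nu_{t+1}(v)\le6R^{1/\lambda}\nu(Y).$$

By Lemma 5, $\lambda X$ has a $\zeta/4$-cover of size at most $2\cdot72^\lambda R^2$.

By (4), each path in $\mathcal G_t^\lambda(u,v)$ has the form $p_{uv}+x-x'$ with $x,x'\in\lambda X$. Group the paths by the cover points of $x$ and $x'$. Each group has diameter at most $\zeta$. There are at most $4\cdot72^{2\lambda}R^4\le R^5$ groups, since $\lambda=O(\sqrt{\log\log H})$ and $R\ge H$. This proves the claim.

**Part 2, counting batches:** Let $T=\lambda+\lceil\log_\lambda s\rceil$, and fix a path with at most $s$ pieces. Call a piece *exceptional* if, for some $0\le t\le T$, the values of $h_t$ at its endpoints differ. There are at most $\lambda(T+1)$ exceptional pieces. They split the other pieces into at most $\lambda(T+1)+1$ runs.

Within a run, each $h_t$ has a common value at all junctions. This value increases with $t$ at most $\lambda$ times. In every other batch, the claim lets us merge the pieces of the run in groups of $\lambda$. After $T$ batches, each run is a single piece.

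At most $2\lambda(T+1)+1$ pieces remain. Merging five at a time takes $O(\log(\lambda T))$ further batches, and one more batch measures the resulting pairs. The total is $O(\log s/\log\log s)$. $\square$

### B.4 Proof of Lemma 3

Let $I_1,\dots,I_J$ be the intervals of the subpaths, in order. Let $p_j$ be the reference path from the end of $I_j$ to the start of $I_{j+1}$, with $p_J=0$. Define

$$Y_0=\{0\},\qquad Y_j=Y_{j-1}+\mathcal F(I_j)+p_j,\qquad S_j=w(Y_j)+[-\eta/4,\eta/4].$$

All these paths have at most $2J\le s$ pieces.

Writing $|\cdot|$ for Lebesgue measure,

$$\frac{|S_J|}{|S_0|}\le1+\frac{2H}{\eta}<H^5\le(1+1/K)^J.$$

Hence some $j$ has $|S_j|<(1+1/K)|S|$, where $S=S_{j-1}$. We show that $I_j$ is calibrated.

For $f,f'\in\mathcal F(I_j)$, both $S+w(f)$ and $S+w(f')$ lie in $S_j-w(p_j)$. Thus the points $x\in S$ with $x+w(f-f')\notin S$ have measure less than $|S|/K$.

Take $z=\sum_{i=1}^K(f_i-f_i')$ with $f_i,f_i'\in\mathcal F(I_j)$ and $|w(z)|\le\eta/2$, padding with zero differences if necessary. Consider the walk $x_i=x_{i-1}+w(f_i-f_i')$ from $x_0\in S$. The starting points whose walk first leaves $S$ at a given step have measure less than $|S|/K$. So some walk stays in $S$ for all $K$ steps.

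Along this walk, choose $y_i\in Y_{j-1}$ with $|w(y_i)-x_i|\le\eta/4$. Then

$$z=\sum_{i=1}^K\big[(y_{i-1}+f_i)-(y_i+f_i')\big]+(y_K-y_0).$$

Each of the $K+1$ terms is a difference of two paths of $\mathcal F^s$ with common endpoints and weights within $\eta$. Each therefore has seminorm at most $2\eta$, and $\|z\|\le4K\eta$. $\square$

### B.5 Proof of Theorem 3

**Cutting a path:** Call an interval *1-good* if it is calibrated after Step 1. Call it *2-good* if it is also calibrated for $(\mathcal F_2,6/H)$ after Step 2. Intervals $(u,u)$ have both properties.

Given a path, take its shortest prefix that is not $i$-good, split off the last edge of that prefix, and repeat on the remainder of the path. By Lemma 3, there are fewer than $iJ$ such prefixes. Thus, for $i\in\{1,2\}$:

$$\text{every path consists of at most }2iJ\le s\text{ pieces, each an edge or a path of an }i\text{-good interval.} \tag{5}$$

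**Step 1 gives few coordinates:** Let $I$ be 1-good. Among the differences of paths in $\mathcal F_1(I)$, choose a maximal family $d_1,\dots,d_c$ whose subset sums have weights pairwise more than $H^{-3}/2$ apart. Then $c<5L$. Otherwise, $5L$ of them would give $H^5\le2^{5L}\le1+10LH^4$, which is false for large $H$.

By maximality, each difference $d$ of paths in $\mathcal F_1(I)$ has coefficients $\chi_i\in\{-1,0,1\}$ with $|w(d-\sum_i\chi_id_i)|\le H^{-3}/2$. Since $c+1\le K$, calibration gives

$$\Big\|d-\sum_i\chi_id_i\Big\|\le4KH^{-3}.$$

Applied to single edges, (4) writes each $\pi-p_I$ as a sum of at most $H$ such differences. So each $\pi\in P(I)$ has integer coordinates $x(\pi)\in[-H,H]^c$ with

$$\Big\|\pi-p_I-\sum_ix_i(\pi)d_i\Big\|\le\rho:=4KH^{-2}. \tag{6}$$

**Part (a):** Perform Step 1 in one batch, using Lemma 2 with $b=1$. By (6), the paths of each 1-good interval have a $2\rho$-cover of size at most $(2H+1)^{5L}$. By (5), concatenating these covers and single edges gives a cover of every $P(o,v)$ with radius $2s\rho\le1/8$ and size $(nH)^{O(L^4)}$. Skip to Step 4 and apply Lemma 1.

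**Step 2 gives small covers:** On a 1-good interval, the greedy choice stops before reaching $k=K/2=10L^2$ paths. Suppose it did reach $k$. By (6), each subset sum is within $k\rho$ of an integer combination of the $d_i$ with coefficients in $[-kH,kH]$. Since $2k\rho\le1/H$, distinct subsets have distinct coefficient vectors. This gives the contradiction

$$2^k\le(2kH+1)^{5L}<H^{10L}\le2^k.$$

The chosen family is therefore maximal. Hence each $\pi-p_I$ is within $1/H$ of a combination of the vectors $\pi_i-p_I$ with coefficients in $\{-1,0,1\}$.

Now let $I$ be 2-good, and let $\pi,\pi'\in P(I)$ have weights within $1/H$. Their difference is within $2/H$ of a sum $z$ of at most $K$ differences from $\mathcal F_2(I)$. Thus $|w(z)|\le3/H$, and calibration at scale $6/H$ gives

$$\|\pi-\pi'\|\le\frac2H+\frac{24K}{H}\le\frac{25K}{H}.$$

So $P(I)$ has a $(25K/H)$-cover of size at most $1+H^2$, and Step 3 includes one in $\mathcal F_3(I)$.

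**Parts (b) and (c):** By (5), every path in $P(o,v)$ is within $25sK/H\le1/20$ of a path in $\mathcal F_3^s(o,v)$. After the third sweep, the latter set has a $1/20$-cover of size at most $1+40H$. This is a $1/8$-cover of $P(o,v)$, so Lemma 1 finishes in one batch with $(nH)^{O(1)}$ measurements.

All three libraries have polynomial size, and $s=\Theta(\log^3H)$. Performing the sweeps by Part 1 of Lemma 2 gives (b), and performing them by Part 2 gives (c). $\square$
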